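\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ahut}{\widehat{a}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\WB}{\ensuremath{(\mathrm{W_B})}}
\newcommand{\WH}{\ensuremath{(\mathrm{W_H})}}
\newcommand{\WC}{\ensuremath{(\mathrm{W_C})}}
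\renewcommand{\theenumi}{\alph{enumi}}

\begin{document}

\title[The Weiss condition and scalar kernels]{Scalar kernels for which the Weiss condition implies admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Weiss resolvent condition does not make an observation operator admissible for a bounded semigroup. We ask for which kernels it makes the operator finite-time admissible for the associated Volterra system, with outputs in a Hilbert space. Among kernels of positive type, these are characterized for Banach state spaces and for contraction semigroups on Hilbert spaces. Among completely monotone kernels, they are also characterized for bounded semigroups on Hilbert spaces. For fractional equations of distributed order this gives three distinct, explicit thresholds.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the observed Volterra system
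\begin{equation}\label{V}\tag{V}
x(t)=x_0+\int_0^t a(t{-}s)Ax(s)\,ds,\qquad y(t)=Cx(t).
\end{equation}
Throughout, $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\ge0}$ on a complex Banach space $X$, and $C$ is bounded from $\cD(A)$, with the graph norm, into a Hilbert space $Y$. The kernel $a\in L^1_{\rm loc}(\RR_+)$ has sub-exponential growth and is of \emph{positive type}, meaning that $\Re\ahut>0$ on the right half-plane $\CC_+$. We put
\[
\phi=1/\ahut,\qquad H(\la)=\frac{\phi(\la)}{\la}R(\phi(\la),A),\qquad \la\in\CC_+ .
\]

\begin{definition}\label{def:adm}
The operator $C$ is \emph{finite-time admissible} for \eqref{V} if, for some $\eta,K>0$,
\[
\int_\RR\norm{CH(\eta+i\xi)x}^2\,d\xi\le K\norm x^2,\qquad x\in X.
\]
\end{definition}

This is the usual notion whenever \eqref{V} has an exponentially bounded solution family $(S(t))_{t\ge0}$, as it always does for completely monotone kernels \cite[Section 4]{Pruess}. Indeed, $H$ is then the Laplace transform of $S$, and $CH$ grows at most polynomially on $\Re\la\ge\eta$ because $\phi$ maps $\CC_+$ into itself. By the Paley--Wiener theorem, the definition therefore amounts to $\norm{CS(\cdot)x}_{L^2(0,t;Y)}\le Ke^{\eta t}\norm x$ for some $\eta,K$ and all $t>0$, $x\in\cD(A)$.

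We call $(A,C)$ a \emph{Weiss pair} if
\begin{equation}\label{weiss}
\sup_{z\in\CC_+}\sqrt{\Re z}\,\norm{CR(z,A)}<\infty .
\end{equation}
This condition does not involve the kernel. For $a\equiv1$ and Hilbert spaces, Weiss \cite{Weiss} conjectured that it implies admissibility. That is true for contraction semigroups with scalar outputs \cite{JP01}. It is false for contraction semigroups with infinite-dimensional outputs \cite{JPP02,JPP09} and for bounded semigroups with scalar outputs \cite{JZ}; see also \cite{Haak}.

Admissibility for Volterra systems is investigated in \cite{BF,HJ,HJPP,JP07}. In particular, \cite{JP07} gives a test in terms of $CH$ for kernels $1+1*k$ with $k\in W^{1,2}$, and \cite{HJPP} treats diagonal generators. The work closest to ours is that of Haak and Jacob. They show in \cite[Corollary 3.2]{HJ} that \eqref{weiss} implies admissibility for \eqref{V} when $a$ is $1$-regular and sectorial of angle less than $\pi/2$, and the semigroup is exponentially stable and lies in one of three classes for which the Weiss conjecture holds. We ask how much memory makes \eqref{weiss} sufficient in classes where the conjecture fails.

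\begin{definition}
The kernel has property \WB, \WH\ or \WC\ if $C$ is finite-time admissible for \eqref{V} for every Weiss pair $(A,C)$ in which $A$ generates, respectively, a bounded semigroup on a Banach space, a bounded semigroup on a Hilbert space, or a contraction semigroup on a Hilbert space. In each case $Y$ is an arbitrary Hilbert space.
\end{definition}

Theorems \ref{thm:B} and \ref{thm:C} characterize \WB\ and \WC\ for all kernels of positive type, with no regularity assumption. Theorem \ref{thm:cm} characterizes all three properties for completely monotone kernels; we do not characterize \WH\ beyond this class. For the equation of distributed order $\int_{(0,1]}D_t^\beta x\,dm(\beta)=Ax$, with $m\neq0$ a finite positive measure, the answers are
\begin{equation}\label{three}
\begin{aligned}
\WB&\iff \textstyle\int(1-\beta)^{-2}\,dm(\beta)<\infty,\\
\WH&\iff m([1-h,1])=O(h^\gamma)\text{ as }h\to0,\text{ for every }\gamma<1,\\
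\WC&\iff m([1-h,1])=O\bigl(1/\log\tfrac1h\bigr)\text{ as }h\to0 .
\end{aligned}
\end{equation}
For instance, uniformly distributed orders make the Weiss condition sufficient on every Hilbert space, but not on every Banach space.

Section 2 decomposes the frequency axis into blocks adapted to a completely monotone kernel. The characterizations are proved in Section 3, and \eqref{three} is derived in Section 4.

For $\eta>0$ let $\nu=\nu_\eta$ be the image of the measure $|\phi(\eta+i\xi)|^2(\eta^2+\xi^2)^{-1}d\xi$ under $\xi\mapsto\phi(\eta+i\xi)$. With $F_x(z)=CR(z,A)x$, the inequality in Definition \ref{def:adm} reads
\begin{equation}\label{emb}
\int_{\CC_+}\norm{F_x}^2\,d\nu\le K\norm x^2 .
\end{equation}
A \emph{square} of side $h$ is a set $Q=\{0<\Re z\le h,\ |\Im z-\om|\le h/2\}$. The \emph{Carleson constant} of a measure $\tau$ is $\sup_Q\tau(Q)/h$. By Carleson's theorem \cite{Garnett}, a multiple of it bounds the squared norm of the Poisson extension $L^2(i\RR)\to L^2(\tau)$, also for Hilbert space valued functions. Area measure is written $d^2w$. The letters $c,K$ stand for positive constants whose values may vary, and $\asymp$ denotes two-sided estimates. Constants may depend on $a$, $\eta$ and the pair under consideration.

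\section{Block estimates}

In this section $a$ is completely monotone and $\eta>0$ is fixed. Then $\ahut$ is a Stieltjes function, so $\phi$ is a complete Bernstein function \cite[Chapters 6 and 7]{SSV}:
\[
\phi(\la)=c_0+c_1\la+\int_{(0,\infty)}\frac{\la}{\la+s}\,d\sigma(s),\qquad c_0,c_1\ge0,\quad\sigma\ge0 .
\]
For $r\ge1$ put
\begin{equation}\label{dl}
\delta(r)=\frac{\phi(r)}r,\qquad \psi(r)=\phi(r)-r\phi'(r),\qquad
\ell(r)=1+\log\frac{1+\phi(r)}{1+\psi(r)} .
\end{equation}
Since $\psi(r)=c_0+\int r^2(r+s)^{-2}d\sigma(s)$, we have $0\le r\phi'\le\phi$ and $0\le r\psi'\le2\psi$. In particular $\delta$ is non-increasing and $\ell\ge1$.

Let $r_0=1$ and $r_{k+1}=r_ke^{\ell(r_k)/4}$, and write
\[
\al_k=\phi(r_k),\qquad\delta_k=\delta(r_k),\qquad\ell_k=\ell(r_k),\qquad b_k=\delta_k\ell_k .
\]
Then $\al_k\le\al_{k+1}\le e^{\ell_k/4}\al_k$. Let $\cG$ be the set of $k$ with $\al_{k+1}\ge e^{\ell_k/8}\al_k$, and let $\nu_k$ be the part of $\nu$ coming from $r_k\le|\xi|<r_{k+1}$. The remainder $\nu-\sum\nu_k$ is finite and compactly supported in $\CC_+$.

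\begin{proposition}\label{prop}
For a completely monotone kernel the following hold, with constants independent of $k$.
\begin{enumerate}
\item On $[r_k,r_{k+1}]$ we have $\ell_k/2\le\ell\le3\ell_k/2$ and $\delta_k/2\le\delta\le\delta_k$.
\item $\sum_{k\notin\cG}b_k<\infty$.
\item The Carleson constant of $\nu_k$ is at most $K\delta_k$.
\item Every Weiss pair on a Hilbert space satisfies $\int\norm{F_x}^2d\nu_k\le Kb_k\norm x^2$.
\end{enumerate}
\end{proposition}

Two lemmas prepare the proof.

\begin{lemma}\label{lem:curve}
For $|\xi|=r\ge1$ and $z=\phi(\eta+i\xi)$,
\[
|z|\asymp\phi(r),\qquad \Re z\asymp1+\psi(r)\asymp\phi(r)e^{-\ell(r)} .
\]
Moreover, for $r\ge1$,
\begin{equation}\label{mass}
\nu\bigl\{|z|\le K\phi(r),\ \Re z\le K\phi(r)e^{-\ell(r)}\bigr\}\ge c\,\delta(r)\phi(r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\la=\eta+i\xi$. The numbers $1$, $\la$ and $\la/(\la+s)$ lie in one closed quadrant, and $|\la+s|\asymp r+s$ for $s\ge0$. This gives $|z|\asymp\phi(r)$. Further,
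\[
\Re\frac\la{\la+s}=\frac{|\la|^2+\eta s}{|\la+s|^2}\asymp\frac{r^2+s}{(r+s)^2},
\]
so $\Re z\asymp\psi(r)+\phi'(r)$. Concavity gives $\psi(r)+\phi'(r)\ge\phi(1)$ and $\phi'(r)\le\phi'(1)$, whence $\Re z\asymp1+\psi(r)$. For \eqref{mass}, take the image of $r\le\xi\le2r$ and use $\phi(2r)\le2\phi(r)$ and $\psi(2r)\le4\psi(r)$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $(A,C)$ be a Weiss pair on a Hilbert space and $0<p\le q$. If $\tau$ has Carleson constant $\kappa$ and is carried by $\{\Re z\ge p,\ |z|\le q\}$, then
\[
\int\norm{F_x}^2d\tau\le K\kappa\log(eq/p)\norm x^2,
\]
where $K$ depends only on the pair.
\end{lemma}

\begin{proof}
We may assume $x\in\cD(A)$ and $\norm x=1$. Put $f=CT(\cdot)x$. The first step is Zwart's \cite{Zwart}. Since $F_x'(z)=-CR(z,A)^2x$, condition \eqref{weiss} and Plancherel's theorem give
\[
\int_0^\infty t^2e^{-2st}\norm{f(t)}^2dt\le\frac Ks\int_\RR\norm{R(s+i\xi,A)x}^2d\xi\le\frac K{s^2}.
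\]
Hence $\int_t^{2t}\norm f^2\le K$ for all $t>0$. The function $F_x(z+\frac p2)-F_x(z+\frac p2+q)$ is the Laplace transform of $e^{-pt/2}(1-e^{-qt})f(t)$. Its squared $H^2$-norm is therefore at most
\[
K\sum_{n\in\ZZ}e^{-p2^n}\min(1,q2^n)^2\le K\log(eq/p).
\]
The translate of $\tau$ by $-p/2$ has Carleson constant at most $2\kappa$, so
\[
\int\norm{F_x(z)-F_x(z+q)}^2d\tau(z)\le K\kappa\log(eq/p).
\]
Finally, $\norm{F_x(z+q)}^2\le K/q$ and $\tau(\CC_+)\le2\kappa q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) We have $|r\ell'(r)|\le2$, which gives the bounds for $\ell$. Since $-r\delta'/\delta=\psi/\phi\le e^{1-\ell}$, it follows that
\[
\log(\delta_k/\delta_{k+1})\le\tfrac14\ell_ke^{1-\ell_k/2}\le\tfrac12 .
\]

(b) If $k\notin\cG$, then $\ell_k/8<\log(\delta_k/\delta_{k+1})\le\frac12$. Thus $b_k\le4\delta_k$ and $\delta_{k+1}\le e^{-1/8}\delta_k$. As $\delta$ is non-increasing, the sum is dominated by a geometric series.

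(c) Given a square $Q$, let $w=h+i\om$, and let $E$ be the set of $\xi$ with $r_k\le|\xi|<r_{k+1}$ and $\phi(\eta+i\xi)\in Q$. On $E$ we have $|\phi(\eta+i\xi)|\asymp\delta_k|\xi|$. So $\nu_k(Q)\le K\delta_k^2|E|$, and we must show $|E|\le Kh/\delta_k$.

If $|w|\le4h$, then $|\xi|\le Kh/\delta_k$ on $E$ and we are done. Otherwise $|\xi|\asymp r:=|w|/\delta_k$ on $E$. The positive harmonic function $\Re\bigl[(\phi(\la)+\overline w)^{-1}\bigr]$ is at least $1/(9h)$ on $\eta+iE$. At $\eta+r$ it is at most $1/|w|$, because $\phi(\eta+r)>0$. Poisson's formula yields $|E|/(hr)\le K/|w|$, as required.

(d) By Lemma \ref{lem:curve}, $\nu_k$ is carried by $\{\Re z\ge c\al_ke^{-\ell_k},\ |z|\le K\al_ke^{\ell_k/4}\}$. Apply (c) and Lemma \ref{lem:log}.
\end{proof}

\section{Necessary and sufficient conditions for finite-time admissibility}

We begin with Banach state spaces, where the pointwise use of \eqref{weiss} cannot be improved.

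\begin{theorem}\label{thm:B}
A kernel of positive type has property \WB\ if and only if, for some $\eta>0$,
\begin{equation}\label{condB}
\int_\RR\frac{d\xi}{(\eta^2+\xi^2)\Re\ahut(\eta+i\xi)}<\infty .
\end{equation}
The condition is already necessary for scalar outputs.
\end{theorem}

\begin{proof}
The integral equals $\int d\nu/\Re z$, so \eqref{weiss} and \eqref{condB} give \eqref{emb}.

For the converse we use a norm suggested by the time-domain form of \eqref{weiss} in \cite{JPP03}. Let $X$ be the completion of $L^2(\RR_+)$ under
\[
\norm f_X=\sup_{J,\om}|J|^{-1/2}\Bigl|\int_Je^{-i\om t}f(t)\,dt\Bigr|\le\norm f_2,
\]
where $J\subset\RR_+$ is a bounded interval and $\om\in\RR$. The left shift extends to a contractive $C_0$-semigroup on $X$; let $A$ be its generator. For $z=r+i\om\in\CC_+$,
\[
|\widehat f(z)|=\Bigl|\int_0^\infty re^{-rt}\int_0^te^{-i\om s}f(s)\,ds\,dt\Bigr|\le r^{-1/2}\norm f_X .
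\]
So $f\mapsto\widehat f(z)$ extends to a functional $L_z$ on $X$. Put $C=L_1(I-A)$. Then $Cg=g(0)$ for $g\in W^{1,2}(\RR_+)$. Hence $CR(z,A)=L_z$, and $(A,C)$ is a Weiss pair. Suppose that it satisfies \eqref{emb}.

We test with the Rudin--Shapiro polynomials \cite{Rudin}, given by $P_0^\pm=1$ and $P_{k+1}^\pm(w)=P_k^+(w)\pm w^{2^k}P_k^-(w)$. Each $P^\pm_k$ has $N=2^k$ coefficients $\varepsilon_j^\pm\in\{-1,1\}$. The parallelogram law and induction give
\[
2N|w|^{2N}\le|P_k^+(w)|^2+|P_k^-(w)|^2\le2N,\qquad|w|\le1 .
\]
Any $n$ consecutive terms of $P_k^\pm$ split into dyadic blocks, at most two of each length, and each block is a signed monomial times some $P_i^\pm$. Their sum is thus bounded by $K\sqrt n$ on the unit circle.

Let $f^\pm=\sqrt N\varepsilon_j^\pm$ on the cell $[1+\frac jN,1+\frac{j+1}N)$, $0\le j<N$, and $f^\pm=0$ elsewhere. In $\int_Je^{-i\om t}f^\pm\,dt$, the cells contained in $J$ contribute at most $KN^{-1/2}(N|J|)^{1/2}$, and the at most two other cells meeting $J$ contribute at most $|J|^{1/2}$ each. So $\norm{f^\pm}_X\le K$, uniformly in $N$. Also
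\[
\widehat{f^\pm}(z)=\sqrt N\,e^{-z}\,\frac{1-e^{-z/N}}z\,P_k^\pm(e^{-z/N}),\qquad
\liminf_{N\to\infty}\sum_\pm|\widehat{f^\pm}(z)|^2\ge2e^{-4\Re z}.
\]

The dilates $f_n^\pm(t)=2^{-n/2}f^\pm(2^{-n}t)$ have the same norm and are supported in $J_n=[2^n,2^{n+1}]$. Since $\sum_n|J\cap J_n|^{1/2}\le K|J|^{1/2}$, all finite sums of distinct $f_n^+$ with arbitrary signs are uniformly bounded in $X$, and likewise for the $f_n^-$. Insert these sums in \eqref{emb}, average over the signs, and let $N\to\infty$. By Fatou's lemma,
\[
\int\sum_{n\in\ZZ}2^ne^{-4\cdot2^n\Re z}\,d\nu(z)<\infty .
\]
The integrand is at least $c/\Re z$.
\end{proof}

\begin{corollary}
If $|\arg\ahut|\le\theta<\pi/2$ on $\CC_+$, then $a$ has property \WB.
\end{corollary}

\begin{proof}
Here $1/\Re\ahut\le\Re\phi/\cos^2\theta$, and the positive harmonic function $\Re\phi$ is Poisson integrable on every line $\Re\la=\eta$.
\end{proof}

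For outputs in a Hilbert space, the three alternative hypotheses of \cite[Corollary 3.2]{HJ} can thus be omitted, and so can $1$-regularity. Our three properties can differ only at the critical angle $\pi/2$.

For contraction semigroups we need a test pair. The following one is a sampled variant of the lacunary examples in \cite{JPP02} and \cite[Theorem 4.4]{JPP09}.

\begin{lemma}\label{lem:shift}
Let $A_*$ generate the right shift on $L^2(\RR_+)$, and let $C_*x=(x(2^n))_{n\in\ZZ}$. Then $(A_*,C_*)$ is a Weiss pair with $Y=\ell^2(\ZZ)$. For all $h>0$ and $\om\in\RR$ there is a unit vector $x$ such that, with an absolute constant $c$,
\[
\norm{C_*R(z,A_*)x}^2\ge\frac ch\log\frac{eh}{\Re z},\qquad z\in\CC_+,\ |z-i\om|\le h .
\]
\end{lemma}

\begin{proof}
We have $(R(z,A_*)x)(2^n)=\int_0^{2^n}e^{-z(2^n-t)}x(t)\,dt$. Let $r=\Re z$. The Gram matrix of these functionals has diagonal entries at most $1/(2r)$. For $j<n$ its $(j,n)$ entry has modulus at most $2^je^{-r2^{n-1}}$. The moduli of all off-diagonal entries therefore sum to at most $2\sum_n2^ne^{-r2^{n-1}}\le K/r$. This proves \eqref{weiss}, and in particular the boundedness of $C_*$ on $\cD(A_*)$.

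Choose an integer power $t_0$ of $2$ in $(\frac1{2h},\frac1h]$, and let $x(t)=t_0^{-1/2}e^{-i\om t}1_{[0,t_0]}(t)$. If $|z-i\om|\le h$ and $t_0\le2^n\le1/r$, then $|(R(z,A_*)x)(2^n)|\ge t_0^{1/2}e^{-1}\cos1$. There are at least $\frac12\log(eh/r)$ such $n$.
\end{proof}

As in \cite{HJ}, let $s(\cdot,\mu)$ denote the solution of the scalar equation $s+\mu\,a*s=1$.

\begin{theorem}\label{thm:C}
For a kernel of positive type and $\eta>0$, the following are equivalent.
\begin{enumerate}
\item Inequality \eqref{emb} holds for every Weiss pair in which $A$ generates a contraction semigroup on a Hilbert space.
\item There is a constant $K$ such that $\int_Q\log(eh/\Re z)\,d\nu(z)\le Kh$ for all $h>0$ and all squares $Q$ of side $h$.
\item $\bigl(\int_0^\infty e^{-2\eta t}|s(t,\mu)|^2dt\bigr)\,d^2\mu$ is a Carleson measure on $\CC_+$.
\end{enumerate}
The kernel has property \WC\ if and only if these conditions hold for some $\eta>0$.
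\end{theorem}

\begin{proof}
By Lemma \ref{lem:shift}, applied with $2h$, inequality \eqref{emb} for the single pair $(A_*,C_*)$ implies (b). Both assertions therefore follow once we prove (b)$\Rightarrow$(c)$\Rightarrow$(a).

(b)$\Rightarrow$(c). The Laplace transform of $s(\cdot,\mu)$ is $\phi/(\la(\phi+\mu))$. By Plancherel's theorem, (c) says that $\rho(w)\,d^2w$ is a Carleson measure, where
\[
\rho(w)=\int\frac{d\nu(z)}{|z+\overline w|^2}.
\]
Let $Q_j$ be the square of side $3^jh$ with the same $\om$ as $Q$. We have $|z+\overline w|\ge\max(\Re z,|z-w|)$. Hence $\int_Q|z+\overline w|^{-2}d^2w$ is at most $K\log(3eh/\Re z)$ for $z\in Q_1$, and at most $K9^{-j}$ for $z\in Q_{j+1}\setminus Q_j$, $j\ge1$. Since (b) also gives $\nu(Q_j)\le K3^jh$, we obtain $\int_Q\rho\,d^2w\le Kh$.

(c)$\Rightarrow$(a). Fix $x$. Restricting to the closed span of its orbit, we may assume that $X$ is separable. Put
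\[
G(z)=zF_x(z),\qquad\Theta(w)=\frac{\Re w}{|w|}\norm{G'(w)} .
\]

\emph{Step 1: a scalar majorant for $\Theta$.} Let $U(t)=\int e^{i\xi t}dE(\xi)$ be the minimal unitary dilation of $T$. Let $v^2$, with $v\ge0$, be the density of the absolutely continuous part of $\langle E(\cdot)x,x\rangle$, so that $\norm v_2\le\norm x$.

Let $y\in Y$ be a unit vector. By the theorem of Jacob and Partington \cite{JP01}, the scalar output map $x'\mapsto\langle CT(\cdot)x',y\rangle$ extends to a bounded operator $\Psi:X\to L^2(\RR_+)$. Its norm is at most an absolute multiple of the supremum in \eqref{weiss}; see \cite[Proposition 2.1]{JPP09}. It intertwines $T$ with the left shift.

Apply the commutant lifting theorem to the cogenerators \cite[Sections II.2, III.8, III.9]{SzNF}. It gives an operator $W$ of the same norm, from the dilation space to $L^2(\RR)$, which intertwines $U$ with left translation and satisfies $\Psi x=(Wx)|_{\RR_+}$. If $u$ is the Fourier transform of $Wx$, then
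\[
\int_B|u|^2=2\pi\norm{WE(B)x}^2\le K\langle E(B)x,x\rangle
\]
for all Borel sets $B$. So $|u|\le Kv$ almost everywhere. Moreover,
\[
\langle G(w),y\rangle=\frac1{2\pi}\int_\RR\frac{w\,u(\xi)}{w-i\xi}\,d\xi .
\]
We differentiate and take the supremum over $y$. As $v$ does not depend on $y$,
\[
\Theta(w)\le K\int_\RR\frac{|\xi|\Re w}{|w|\,|w-i\xi|^2}v(\xi)\,d\xi
\le K\int_\RR\frac{v(\xi)\Re w}{|w-i\xi|^2}\,d\xi+K\widetilde v(|w|),
\]
where $\widetilde v(t)=\int_{|\xi|>t}v(\xi)|\xi|^{-1}d\xi$ and we split the integral at $|\xi|=2|w|$.

The function $\widetilde v$ is non-increasing, and $\norm{\widetilde v}_2\le K\norm v_2$ by Hardy's inequality. By (c), $\int_{|w|\le t}\rho\,d^2w\le Kt$, so $\int\widetilde v(|w|)^2\rho\,d^2w\le K\norm{\widetilde v}_2^2$. Carleson's theorem handles the Poisson integral. Thus
\begin{equation}\label{theta}
\int_{\CC_+}\Theta^2\rho\,d^2w\le K\norm x^2 .
\end{equation}

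\emph{Step 2: composition with $\phi$.} As is customary for composition operators \cite{Shapiro}, we use the Littlewood--Paley identity. Transported from the disc to the half-plane $\Re\la>\eta$, it states that
\[
\frac\eta\pi\int_\RR\frac{\norm{g(\eta+i\xi)}^2}{\eta^2+\xi^2}\,d\xi=\norm{g(2\eta)}^2+\cE(g),
\]
where
\[
\cE(g)=\frac2\pi\int_{\Re\la>\eta}\norm{g'(\la)}^2\log\Bigl|\frac\la{\la-2\eta}\Bigr|\,d^2\la .
\]
It holds for Hilbert space valued $g$, holomorphic on $\CC_+$, if $g$ is bounded or $\cE(g)<\infty$. For the bounded functions $g_w(z)=z/(z+\overline w)$ it gives $\cE(g_w\circ\phi)\le\frac\eta\pi\rho(w)$.

The mean value inequality on the disc $|w-z|<\frac12\Re z$ shows that
\[
\norm{G'(z)}^2\le K\int_{\CC_+}\norm{G'(w)}^2\frac{(\Re w)^2}{|z+\overline w|^4}\,d^2w
=K\int_{\CC_+}\Theta(w)^2|g_w'(z)|^2\,d^2w .
\]
By the chain rule, Tonelli's theorem and \eqref{theta},
\[
\cE(G\circ\phi)\le K\int_{\CC_+}\Theta(w)^2\,\cE(g_w\circ\phi)\,d^2w\le K\norm x^2 .
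\]
The identity for $g=G\circ\phi$ now yields \eqref{emb}.
\end{proof}

Bounded semigroups on Hilbert spaces lie between these two cases. Recall the functions $\delta$ and $\ell$ from \eqref{dl}.

\begin{theorem}\label{thm:cm}
Let $a\ne0$ be locally integrable and completely monotone. Then
\begin{enumerate}
\item \WB\ holds if and only if $\displaystyle\int_1^\infty\delta(r)e^{\ell(r)}\frac{dr}r<\infty$;
\item \WH\ holds if and only if $\displaystyle\int_1^\infty\delta(r)^p\ell(r)^{p-1}\frac{dr}r<\infty$ for every $p>1$;
\item \WC\ holds if and only if $\displaystyle\sup_{r\ge1}\delta(r)\ell(r)<\infty$.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop}(a), the integral in (b) is comparable to $\sum_kb_k^p$. Adding up the block estimates of Proposition \ref{prop}(d) would require $p=1$. The gain comes from the next lemma, which adapts the Gurarii--James argument for bases in uniformly convex spaces \cite{GG,James} to approximate projections. A related gain by doubling is obtained for Kreiss bounded semigroups in \cite{Arnold}.

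\begin{lemma}\label{lem:GJ}
Let $X$ and $Z_j$ be Hilbert spaces. Let $\Psi_j:X\to Z_j$ and $\Pi_n:X\to X$, $j,n\ge1$, have norm at most $M$. Suppose that, for some $\vartheta\in(0,1)$,
\[
\norm{\Psi_j(I-\Pi_n)}\le M\vartheta^{n-j}\quad(j\le n),\qquad
\norm{\Psi_j\Pi_n}\le M\vartheta^{j-n}\quad(j>n).
\]
Then there is $q\in(1,\infty)$ such that $\sum_j\norm{\Psi_jx}^{2q}\le K\norm x^{2q}$ for all $x\in X$.
\end{lemma}

\begin{proof}
For a finite set $J$ let $\Psi_Jx=(\Psi_jx)_{j\in J}$, and put $\Gamma(N)=\sup_{|J|\le N}\norm{\Psi_J}^2$. If $N<|J|\le2N$, choose $n$ so that $J_1=J\cap[1,n]$ and $J_2=J\setminus J_1$ have at most $N$ elements each. Let $f=\Psi_{J_1}^*\zeta_1$ and $g=\Psi_{J_2}^*\zeta_2$, where $\norm{\zeta_1}^2+\norm{\zeta_2}^2=1$.

By hypothesis, $\norm{f-\Pi_n^*f}$ and $\norm{\Pi_n^*g}$ are at most $D=M(1-\vartheta^2)^{-1/2}$. Hence $\norm f\le M\norm{f-g}+2D$, and
\[
\norm{f+g}\le(2M+1)\norm{f-g}+4D .
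\]
With $\varepsilon=\frac12(2M+1)^{-2}$ this gives $\norm{f-g}^2\ge\varepsilon\norm{f+g}^2-K$. By the parallelogram law,
\[
(1+\varepsilon)\norm{f+g}^2\le2\norm f^2+2\norm g^2+K\le2\Gamma(N)+K .
\]
Thus $\Gamma(2N)\le\frac2{1+\varepsilon}\Gamma(N)+K$. Iteration gives $\Gamma(N)\le KN^{1-\theta}$ with $\theta=\log_2(1+\varepsilon)\in(0,1)$. The $N$th largest of the numbers $\norm{\Psi_jx}^2$ is therefore at most $KN^{-\theta}\norm x^2$, and any $q>1/\theta$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cm}]
Part (a) follows from Theorem \ref{thm:B} and Lemma \ref{lem:curve}. In the sufficiency proofs below we omit the compactly supported measure $\nu-\sum\nu_k$, which satisfies the required estimates trivially. Note that $\nu_k$ is carried by $\{c\al_k\le|z|\le K\al_{k+1}\}$.

\emph{Proof of (c).} Apply Theorem \ref{thm:C}(b) to the square with $\om=0$ and $h=2K\phi(r)$, where $K$ is the constant in \eqref{mass}. This shows that boundedness of $\delta\ell$ is necessary.

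Conversely, let $(b_k)$ be bounded and put $d\tau=\log(e|z|/\Re z)\sum_kd\nu_k$. By Lemma \ref{lem:curve}, $\tau\le K\sum_k\ell_k\nu_k$. An annulus $t<|z|\le2t$ carries mass of $\nu_k$ for only boundedly many $k\in\cG$. By Proposition \ref{prop}(b) and (c), the restriction of $\tau$ to this annulus has Carleson constant at most $K$, and hence mass at most $Kt$.

Let $Q$ have side $h$, and take $t=2^jh$, $j\in\ZZ$. At most three of the annuli with $j\ge0$ meet $Q$, and there $\log(eh/\Re z)\le\log(e|z|/\Re z)$. For $j<0$ the same inequality holds with the factor $1+|j|$ on the right. Therefore
\[
\sum_k\int_Q\log\frac{eh}{\Re z}\,d\nu_k\le Kh+K\sum_{j<0}(1+|j|)2^jh\le Kh,
\]
and Theorem \ref{thm:C} applies.

\emph{Sufficiency in (b).} Suppose that $\sum b_k^p<\infty$ for all $p>1$, and let $(A,C)$ be a Weiss pair on a Hilbert space. By Proposition \ref{prop}(b) and (d), only the blocks in $\cG$ need attention, and we may assume that $\cG=\{k_1<k_2<\dots\}$ is infinite. Define
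\[
\Psi_jx=b_{k_j}^{-1/2}F_x\in L^2(\nu_{k_j};Y),\qquad\Pi_n=w_nR(w_n,A),\qquad w_n=\al_{k_n+1}.
\]
These operators are uniformly bounded. It therefore suffices to check the decay required in Lemma \ref{lem:GJ} when $|j-n|$ is large.

Write $k=k_j$ and $w=w_n$. By the definition of $\cG$,
\[
w\ge e^{(n-j)/8}\al_{k+1}\quad(j\le n),\qquad\al_k\ge e^{(j-n-1)/8}w\quad(j>n).
\]
For large $|j-n|$ we thus have $|w-z|\ge\frac12\max(w,|z|)$ on the support of $\nu_k$. The resolvent identity gives
\[
F_{(I-\Pi_n)x}(z)=\frac{wF_x(w)-zF_x(z)}{w-z},\qquad F_{\Pi_nx}(z)=\frac{w\,(F_x(z)-F_x(w))}{w-z}.
\]
We also have $\norm{F_x(w)}\le Kw^{-1/2}\norm x$, $\delta_k\le b_k$, and
\[
\nu_k(\CC_+)\le K\delta_k\al_{k+1},\qquad\int|z|^{-2}d\nu_k\le2/r_k=2\delta_k/\al_k .
\]
Consequently,
\begin{align*}
\norm{\Psi_j(I-\Pi_n)}&\le K(\al_{k+1}/w)^{1/2}+K(\al_{k+1}/w)\norm{\Psi_j}&&(j\le n),\\
\norm{\Psi_j\Pi_n}&\le K(w/\al_k)^{1/2}+K(w/\al_k)\norm{\Psi_j}&&(j>n).
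\end{align*}
Lemma \ref{lem:GJ} applies with $\vartheta=e^{-1/16}$. With $p$ conjugate to the resulting $q$, H\"older's inequality gives
\[
\sum_{k\in\cG}\int\norm{F_x}^2d\nu_k=\sum_jb_{k_j}\norm{\Psi_jx}^2\le K\Bigl(\sum_kb_k^p\Bigr)^{1/p}\norm x^2 .
\]

\emph{Necessity in (b).} We construct one pair for each block. We then join these pairs along a conditional basis, as is done with one-dimensional blocks in \cite{JZ} and \cite[Remark 4.3]{JPP09}.

For $k\in\cG$ write $\al=\al_k$ and $\beta=\al_{k+1}$. Define bounded operators on $L^2(\RR_+)$ by
\[
A_k=\beta^2R(\beta,A_*)-\beta-\al,\qquad C_k=\beta C_*R(\beta,A_*).
\]
Since $A_k$ is a damped Yosida approximant of norm at most $3\beta$,
\begin{equation}\label{blocksg}
\norm{e^{tA_k}}\le e^{-\al_kt},\qquad\norm{e^{tA_k}-I}\le3\al_{k+1}t .
\end{equation}
With $z'=z+\al$ and $\zeta=\beta z'/(\beta+z')$, we have $z-A_k=(\beta+z')(\zeta-A_*)R(\beta,A_*)$. Hence
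\[
C_kR(z,A_k)=\frac\beta{\beta+z'}C_*R(\zeta,A_*),\qquad
\Re\zeta=\frac{\beta^2}{|\beta+z'|^2}\Bigl(\Re z'+\frac{|z'|^2}\beta\Bigr).
\]
Lemma \ref{lem:shift} now gives, for $r=\Re z>0$ and with an absolute constant,
\begin{equation}\label{blockW}
r\norm{C_kR(z,A_k)}^2\le K\min(r/\al_k,\,1,\,\al_{k+1}/r).
\end{equation}

Let $\Phi=\sqrt{\al\beta}$. For each integer $B\ge1$, let $x_{k,B}$ be the unit vector of Lemma \ref{lem:shift} for $\om=0$ and $h=2B^2\Phi$. On the set
\[
\Omega_{k,B}=\{z\in\CC_+:\ |z'|\le B\Phi,\ \Re z'\le B\al\}
\]
we have $|\zeta|\le B\Phi$, $\Re\zeta\le2B^2\al$ and $|\beta+z'|\le(1+B)\beta$. So on this set
\[
\norm{C_kR(z,A_k)x_{k,B}}^2\ge\frac{c_B}\Phi\log\frac\Phi\al\ge\frac{c_B\ell_k}{16\,\Phi}.
\]
Now $\Phi=\phi(r)$ for some $r\in[r_k,r_{k+1}]$, and $\Phi e^{-\ell(r)}\le\al e^{\ell_k/8-\ell_k/2}\le\al$. By \eqref{mass}, for every $\eta$ there are $B$ and $c$, independent of $k$, with $\nu_\eta(\Omega_{k,B})\ge c\delta_k\Phi$. For this $B$,
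\begin{equation}\label{blocklow}
\int\norm{C_kR(z,A_k)x_{k,B}}^2d\nu_\eta(z)\ge c\,b_k,\qquad k\in\cG .
\end{equation}

Fix $\gamma\in(0,1)$ and a unit vector $x_*\in L^2(\RR_+)$. By Babenko's theorem \cite{Babenko}, the Fourier projections onto intervals of integers are uniformly bounded on $L^2((-\pi,\pi),|\theta|^\gamma d\theta)$. The same then holds for Hilbert space valued functions. For $B\ge1$ and a finite set $J=\{k_1<\dots<k_N\}\subset\cG$, let $X_{J,B}$ consist of the polynomials
\[
x=\sum_{j=1}^Ne^{ij\theta}x_j\quad\text{in}\quad L^2\bigl((-\pi,\pi),|\theta|^\gamma d\theta;L^2(\RR_+)\bigr).
\]
Choose unitary operators $U_j$ with $U_jx_*=x_{k_j,B}$, and put
\[
A_{J,B}x=\sum_je^{ij\theta}U_j^*A_{k_j}U_jx_j,\qquad C_{J,B}x=(C_{k_j}U_jx_j)_{j\le N}\in\ell^2(\ZZ)^N .
\]

The intervals $[\al_k,\al_{k+1}]$, $k\in\cG$, do not overlap, and each has endpoint ratio at least $e^{1/8}$. Since $\norm{x_j}\le K\norm x$, summing \eqref{blockW} proves \eqref{weiss} uniformly in $J$ and $B$. To bound the semigroup, subtract from it the Fourier projection onto those $j$ with $\al_{k_j+1}t\le1$. Then \eqref{blocksg} gives
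\[
\norm{e^{tA_{J,B}}}\le K\Bigl(1+\sum_{k\in\cG,\ \al_{k+1}t\le1}\al_{k+1}t+\sum_{k\in\cG,\ \al_{k+1}t>1}e^{-\al_kt}\Bigr)\le K .
\]

Let $A$ generate the orthogonal sum of these semigroups over all $J$ and $B$, and put $C=\bigl[\bigoplus C_{J,B}R(1,A_{J,B})\bigr](I-A)$. This is a Weiss pair on a Hilbert space. If \WH\ holds, it satisfies \eqref{emb} for some $\eta$. Take the corresponding $B$ in \eqref{blocklow}, and test with $x=\sum_{j=1}^Ne^{ij\theta}x_*\in X_{J,B}$. We obtain
\[
\sum_{k\in J}b_k\le K\norm x^2\le K\int_{-\pi}^\pi\min(N,\pi/|\theta|)^2|\theta|^\gamma d\theta\le KN^{1-\gamma}
\]
for every $J\subset\cG$ with $N$ elements. Hence $\sum_{k\in\cG}b_k^p<\infty$ for $p>1/\gamma$. As $\gamma<1$ was arbitrary, Proposition \ref{prop}(b) completes the proof.
\end{proof}

\begin{remark*}
Theorem \ref{thm:cm} is unchanged if only exponentially stable semigroups are admitted, as in \cite[Corollary 3.2]{HJ}. Replacing $A$ by $A-I$ in the test pairs translates $\nu$ by $1$. Both $\Re z$ on the support of $\nu$ and $\phi(r)e^{-\ell(r)}$ are bounded below. So the translation affects neither the convergence of $\int d\nu/\Re z$ nor the estimate \eqref{mass}, and the necessity proofs use nothing else about $\nu$.
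\end{remark*}

\section{Example}

Let $m\neq0$ be a finite positive measure on $(0,1]$, and let $D_t^\beta$ be the Caputo derivative, with $D_t^1=d/dt$. The Laplace transform turns
\[
\int_{(0,1]}D_t^\beta x(t)\,dm(\beta)=Ax(t),\qquad x(0)=x_0,
\]
into the state equation of \eqref{V} with $\phi(\la)=\int\la^\beta dm(\beta)$. This is an unbounded complete Bernstein function, so $1/\phi$ is the Laplace transform of a locally integrable, completely monotone kernel \cite{SSV}.

\begin{corollary}
For this kernel the three equivalences \eqref{three} hold.
\end{corollary}

\begin{proof}
If $m(\{1\})>0$, then $\delta\ge m(\{1\})$ and $\psi(r)/r\to0$, so $\delta\ell\to\infty$. All six statements in \eqref{three} then fail. Assume $m(\{1\})=0$, and put
\[
M(h)=m\{\beta:1-\beta\le h\},\qquad D(u)=\delta(e^u)=\int e^{-u(1-\beta)}dm(\beta),\qquad L(u)=\ell(e^u).
\]
Since $\psi/\phi=-D'/D$ at $r=e^u$, and $\psi(1)>0$, we have $e^L\asymp D/|D'|$. Also
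\[
M(h)\le eD(1/h),\qquad D(u)=\int_0^\infty ue^{-uh}M(h)\,dh .
\]
If $D(U)\le D(u)/2$, convexity gives $|D'(u)|\ge D(u)/(2U)$, and hence
\begin{equation}\label{halving}
L(u)\le K+\log U .
\end{equation}

Property \WB\ means $I:=\int_0^\infty D^2/|D'|\,du<\infty$. The Cauchy--Schwarz inequality for $m$ gives $D(u)^2\le|D'(u)|\int_u^\infty D$. Therefore
\[
I\le\int_0^\infty uD(u)\,du=\int(1-\beta)^{-2}dm(\beta).
\]
In the other direction, Cauchy--Schwarz and integration by parts give
\[
\Bigl(\int_0^UuD\,du\Bigr)^2\le I\int_0^Uu^2|D'|\,du\le2I\int_0^UuD\,du .
\]
So $\int(1-\beta)^{-2}dm\le2I$.

Property \WH\ means $\int_0^\infty D^pL^{p-1}du<\infty$ for all $p>1$. As $L\ge1$ and $D$ decreases, this forces $D(u)=O(u^{-1/p})$, and so $M(h)=O(h^{1/p})$. Conversely, let $M(h)=O(h^\gamma)$ for all $\gamma\in(0,1)$. Then $D(u)=O(u^{-\gamma})$ for these $\gamma$, and \eqref{halving} applies with $U=KD(u)^{-2}$. Thus $D^pL^{p-1}\le KD^{(1+p)/2}$, which is integrable.

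Property \WC\ means $DL\le\kappa$ for some $\kappa$. In that case $|D'|\ge cDe^{-\kappa/D}$, so $(e^{\kappa/D})'\ge c\kappa/D(0)$. Hence $D(u)=O(1/\log u)$ and $M(h)=O(1/\log\frac1h)$. Conversely, this bound on $M$ gives
\[
D(u)\le M(u^{-1/2})+D(0)e^{-\sqrt u}\le\kappa/\log(2+u)
\]
for some $\kappa$. Then \eqref{halving} applies with $U=e^{2\kappa/D(u)}$, and $DL$ is bounded.
\end{proof}

For $dm=(1-\beta)^{\gamma-1}d\beta$ with $\gamma>0$, property \WB\ holds exactly when $\gamma>2$, property \WH\ exactly when $\gamma\ge1$, and \WC\ always. For finitely many orders, as in the example of \cite{HJ}, all three properties hold if the highest order is less than $1$, and none holds if it equals $1$.

\end{document}
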